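# Tracking Performance Limitations of MIMO Networked Control Systems with Uniform Quantizers: Sharp Small-Noise Exponents and the Price of Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study an unstable, right-invertible, continuous-time plant whose outputs pass through non-overloading uniform quantizers, stable rational filters, and white Gaussian noise of amplitude $\sigma$. Modeling quantization as additive noise predicts a tracking error floor as $\sigma\to0$. We keep the actual quantizers and admit all causal controllers, with no penalty on control effort. For known constant or trigonometric-polynomial references, under nondegeneracy conditions, the least average mean-square error has exact order $\sigma^\alpha$. A channel whose reference has contact of order $k$ with the quantizer thresholds has exponent $2k+1$ if its filter is strictly proper, and $4k+2$ otherwise. Each unstable mode uses the best channel that observes it, and the worst mode determines $\alpha$. Thus there is no floor, and limiting the bandwidth of every channel halves the exponent. For one output, one unstable pole, a first-order filter and a constant reference, the coefficient is also determined up to absolute constants. It does not involve the plant's zeros.

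## I. INTRODUCTION

Unstable poles and non-minimum phase (NMP) zeros restrict tracking accuracy [2]. In networked control systems (NCSs), channel noise and bandwidth add further restrictions [3], [4]. Chen, Gui, Wu, Liu and Yan [1] placed an encoder, a uniform quantizer, a bandwidth filter and additive noise in each feedback channel, and asked whether these constraints are coupled. They replaced the quantizer by independent white noise and optimized over linear time-invariant controllers. The network part of their limitation stays positive as the channel noise vanishes. It can diverge when an NMP zero of the plant or filter approaches an unstable pole.

An actual quantizer reveals exactly on which side of a threshold its input lies. Delchamps exploited this in noise-free loops [5], and Papadopoulos, Wornell and Oppenheim exploited it for estimation with a controlled bias [6]. Data-rate theorems and rate–cost tradeoffs [7]–[10] allow the encoder to be designed. For a fixed nonlinear sensor, Li et al. [11] give information conditions for stabilization. In the architecture of [1], the controller can reach a threshold only by moving the plant output, so information is paid for in tracking error. To our knowledge, this price has not been determined for noisy, band-limited channels.

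We determine its order for non-overloading quantizers, known periodic references and unrestricted control effort, under assumptions (A1)–(A3) below. The contributions are as follows.

(i) For a single-output plant with one unstable pole $p$, a first-order filter with cutoff $\omega$, and a constant reference at distance $d>0$ from the thresholds of a quantizer with step $\Delta$, the small-noise limitation is
$$\frac{d^2\sigma}{\Delta}\cdot\frac{p\sqrt{p+\omega}}{\omega}$$
up to absolute constants. This class contains the plant and filter simulated in [1].

(ii) For MIMO plants, a lower bound over all causal controllers and a matching construction give the exact exponent of $\sigma$. Repeated poles, NMP filters and sufficiently small disturbances are allowed.

(iii) The constraints are strongly coupled. For constant references, quantization or limited bandwidth alone leaves an error of order $\sigma^2$, while the two together force order $\sigma$.

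The proofs use several known ideas: the entropy argument of data-rate theorems [7], description-length bounds [12], wavelet approximation under bounded variation [13], zooming [14] and dither [15].

Section II fixes notation. Section III gives the model and the main lemmas. Section IV treats single-output and then MIMO systems. Section V gives examples, and Section VI concludes.

## II. PRELIMINARIES

We write $|\cdot|$ for Euclidean and induced norms, $\|\cdot\|_1$ and $\|\cdot\|_2$ for signal norms, and $\|f\|_\infty$ for the $\mathcal H_\infty$ norm. The response of a filter $f$ to $g$, from rest, is $f*g$. Also, $\partial=d/dt$, $\mathrm{TV}$ is total variation, and $\mathrm{sat}$ clips each coordinate to $[-1,1]$. The letter $c$ denotes positive constants that may change between occurrences and do not depend on $\sigma$.

*Weights* are positive numbers with sum at most one. We use the probability laws $P_\epsilon(n)=\frac{1-\epsilon}{1+\epsilon}\epsilon^{|n|}$ on $\mathbb Z$.

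**Lemma 1.** There is an absolute constant $c_0$ with the following property. Let $\sigma,\ell>0$, and let $T$ be a multiple of $\ell$. There are countably many step functions $g^j$ on $[0,T]$, with weights $q_j$, such that every absolutely continuous $g$ with $g(0)=0$ has a measurably chosen index $j$ satisfying
$$2\log\frac1{q_j}+\frac{\|g-g^j\|_2^2}{\sigma^2}\le c_0\Big(\frac T\ell+\frac{\sqrt\ell}{\sigma}\mathrm{TV}(g)\Big).\tag{1}$$

*Proof.* Replacing $g(t)$ by $\sqrt\ell\,g(\ell t)/\sigma$, assume $\sigma=\ell=1$. Expand $g$ in the orthonormal Haar basis. There are $T$ means over unit intervals. At level $l\ge0$ there are $2^lT$ detail coefficients, whose absolute values sum to at most $2^{-l/2}\mathrm{TV}(g)$.

Round every coefficient toward zero. The resulting finitely supported integer array is the index $j$. A coefficient $\theta$ contributes at most $\min(1,\theta^2)\le|\theta|$ to the squared error, so that error is at most $T+4\,\mathrm{TV}(g)$.

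Use product weights, with law $P_{1/4}$ for successive differences of the rounded means, starting from zero, and law $P_{4^{-l-1}}$ at level $l$. The normalizing factors contribute at most $cT(1+\sum_l2^l4^{-l})$ to $\log(1/q_j)$. The differences contribute at most $c(T+\mathrm{TV}(g))$. The details contribute at most $c\,\mathrm{TV}(g)\sum_l(l+1)2^{-l/2}$. ∎

## III. PROBLEM FORMULATION

The plant $G(s)=C(sI-A)^{-1}B$ and its $m$ feedback channels obey
$$\dot x=Ax+Bu+w,\qquad y=Cx,$$
$$dY_i=S_i\,dt+\sigma\,dW_i,\qquad S_i=f_i*Q_i(y_i).\tag{2}$$
The quantizer $Q_i(y)=\Delta_i(\lfloor y/\Delta_i\rfloor+\frac12)$ has thresholds $\Delta_i\mathbb Z$. Each $f_i=N_i/M_i$ is a nonzero, stable, proper ratio of real polynomials. Fixed encoder–decoder gains and unequal noise levels are absorbed into $\Delta_i$ and $f_i$.

The process $W$ is standard Brownian motion. The initial state is independent of $W$, with finite second moment and finite differential entropy. The disturbance $w$ is deterministic, unknown, and bounded by $\mu\ge0$.

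Choose coordinates with $A=\mathrm{diag}(A_u,A_s)$ and $C=[C_u\ C_s]$, separating the unstable and stable parts. Let $C_{u,i}$ be row $i$ of $C_u$. We assume:

- **(A1)** The realization is minimal, with at least one unstable pole and no imaginary pole. The matrix $G$ has full row rank on the imaginary axis.
- **(A2)** No $f_i$ vanishes at an unstable pole.
- **(A3)** The reference $r$ is a known trigonometric polynomial of period $P$. No $r_i$ is identically equal to a threshold. Distinct unstable poles $p$ have distinct values $e^{pP}$.

For constant $r$, the last condition can always be met by the choice of $P$.

A controller is a causal measurable map from continuous paths $Y$ to locally integrable inputs. It is *admissible* if, for each allowed $w$, the loop is well posed and $\sup_t\mathbb E|x(t)|^2<\infty$. Define
$$J=\limsup_{T\to\infty}\frac1T\int_0^T\mathbb E|y-r|^2dt,\qquad J^*=\inf_{\text{admissible}}\ \sup_w J.$$
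Lower bounds need only be proved for $w=0$.

**Remark 1.** As in [1], overload is excluded and control effort is free. The white reference of [1] is replaced by one that could be tracked with zero average error over a perfect network. Thus $J^*$ is the counterpart of the network term $J_2^*$ there.

The *contact order* $k_i$ is the largest multiplicity of a real zero of $r_i-\theta$, over all thresholds $\theta$. It is zero if $r_i$ meets no threshold. Put $d_i(t)=\mathrm{dist}(r_i(t),\Delta_i\mathbb Z)$. There are finitely many contacts per period, so for $k_i\ge1$,
$$\mathrm{meas}\{t\in[0,P]:d_i(t)\le\vartheta\}\le c\,\vartheta^{1/k_i}.\tag{3}$$
For $k_i=0$, this set is empty for small $\vartheta$.

**Lemma 2.** Let $w=0$ and fix an admissible controller. Let $\mathcal N$ be a nonzero invariant subspace of $A_u$, and put $H=\mathrm{Tr}(A_u|_{\mathcal N})$. Write $x(0)=\xi+\eta$ with $\xi\in\mathcal N$ and $\eta\perp\mathcal N$. For each horizon $T$, take countably many locally bounded causal functionals $S^j$ of $(\eta,Y)$, weights $q_j$, and any random index $j^*$. Along any sequence $T\to\infty$,
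$$H\le\liminf\frac1T\,\mathbb E\Big[2\log\frac1{q_{j^*}}+\frac{\|S-S^{j^*}\|_2^2}{\sigma^2}\Big].\tag{4}$$
The same holds when the quantizers are removed.

*Proof.* The vector $e^{AT}\xi$ differs from $x(T)$ by a function of $(\eta,Y^T)$. Its conditional entropy is therefore bounded above uniformly in $T$. Since $\xi$ has finite entropy given $\eta$, we get $I(\xi;Y^T\mid\eta)\ge HT-O(1)$.

A causal drift that is square integrable on every path gives the Girsanov density
$$\mathcal L(S)=\exp\Big(\sigma^{-2}\int_0^T S\cdot dY-\tfrac12\sigma^{-2}\|S\|_2^2\Big)$$
relative to the law of $\sigma W$ [16, Ch. 7]. The mixture $\sum_jq_j\mathcal L(S^j)$ is a sub-probability density that does not involve $\xi$. Hence
$$I(\xi;Y^T\mid\eta)\le\mathbb E\log\frac{\mathcal L(S)}{\sum_jq_j\mathcal L(S^j)}.$$
Put $U_j=\sigma^{-1}\int(S-S^j)\cdot dW$ and $E_j=\sigma^{-2}\|S-S^j\|_2^2$. Then $\mathcal L(S)/\mathcal L(S^j)=e^{U_j+E_j/2}$. The variable $Z=\sum_jq_je^{U_j-E_j/2}$ has mean at most one. The logarithm above is at most
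$$\log(1/q_{j^*})+U_{j^*}+E_{j^*}/2\le\log Z+2\log(1/q_{j^*})+E_{j^*}.$$
Finally, $\mathbb E\log Z\le0$. ∎

The next lemma explains why plant zeros matter little for short pulses.

**Lemma 3.** Fix bounded open intervals $I_0\subset I$ and a coordinate vector $e_i$. For every $\pi\in C_c^\infty(I)$ there are $u,x\in C_c^\infty(I)$, linear in $\pi$, with
$$\dot x=Ax+Bu,\qquad Cx=(\pi+\tilde\pi)e_i,$$
where $\tilde\pi$ is supported in $I_0$ and $\sup|\tilde\pi|\le c\|\pi\|_1$.

*Proof.* Take a column of a rational right inverse of $G$ and clear denominators. This gives polynomial vectors $U,X$ and a nonzero polynomial $n$ with $(sI-A)X=BU$ and $CX=ne_i$.

Let $g_j$ be a basis of $\ker n(-\partial)$. These analytic functions are independent on $I_0$, so they have dual functions $\pi_j\in C_c^\infty(I_0)$. Set $\tilde\pi=-\sum_j\langle\pi,g_j\rangle\pi_j$. By variation of constants, $n(\partial)\phi=\pi+\tilde\pi$ has a solution in $C_c^\infty(I)$. Take $u=U(\partial)\phi$ and $x=X(\partial)\phi$. ∎

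A *probing pattern* has a frame length $T_f$ that is a period of $r$, and disjoint open intervals $I_0,\dots,I_L\subset(0,T_f)$, with $I_0$ first. Each $l\ge1$ is assigned a time $t_l\in I_l$, a channel, and a threshold $\theta_l$. Quantities of that channel carry the subscript $l$. We require that $r_l(t)-\theta_l=O(|t-t_l|^{k_l})$, and that the matrix $\mathcal O$ with rows $C_{u,l}e^{A_ut_l}$ have full column rank. Put
$$\Phi=e^{A_uT_f},\quad\Lambda=\Phi\mathcal O^\dagger,\quad b=\max(1,|\Phi|,|\mathcal O|,|\Lambda|),\quad k=\max_lk_l,$$
where $\mathcal O^\dagger$ is the pseudoinverse.

Let $D_l$ be the interval of length $\tau_l$ centered at $t_l$. For $\psi_l\in C_c^\infty(I_l)$, define $\chi_l=N_l(-\partial)\psi_l$ and $\varphi_l=M_l(-\partial)\psi_l$. Integration by parts gives
$$\int\varphi_l\,dY_l=\int\chi_lQ_l(y_l)\,dt+\sigma\int\varphi_l\,dW_l.\tag{5}$$
Let $\psi^0$ solve $N_l(-\partial)\psi^0=1$ with zero initial data at $t_l$. We use two kinds of test function.

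- **(T1)** $\psi_l$ is $\psi^0$ times a fixed cutoff equal to one near $t_l$. Then $\|\varphi_l\|_2$ is constant.
- **(T2)** If $\deg N_l=\deg M_l=n$, the cutoff is rescaled to width $O(\tau_l)$ and equals one on $D_l$. Since $\partial^j\psi^0=O(\tau_l^{n-j})$ on its support for $j\le n$, we have $\|\varphi_l\|_2\le c\sqrt{\tau_l}$.

In both cases, for small $\tau_l$, the function $\chi_l$ is uniformly bounded and equals one on $D_l$.

**Lemma 4.** For each probing pattern there is $\epsilon_0>0$, depending only on $b,L,k$, with the following property. Let $a>0$ and $\tau_l=K_l\sigma^{a/(2k_l+1)}$, with constants $K_l>0$. Suppose test functions of type (T1) or (T2) satisfy
$$\sigma\|\varphi_l\|_2\le\epsilon_0\Delta_l\tau_l\tag{6}$$
for small $\sigma$. If $\mu=o(\sigma^{a/2})$, then
$$J^*\le\frac{\Pi}{T_f}+o(\sigma^a),\qquad\Pi=\sum_l\int_{D_l}(r_l-\theta_l)^2dt=O(\sigma^a).$$

*Proof.* Enlarging $\mu$, assume $\mu\ge\sigma^a$. Put
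$$h_0=(\mu\sigma^{a/2})^{1/2},\qquad R=32b^2,\qquad\epsilon_1=1/(8Rb).$$
Then $\mu=o(h_0)$ and $h_0=o(\sigma^{a/2})$. By (A1), the undisturbed plant has a periodic trajectory $(x^r,u^r)$ with output $r$.

The controller keeps a scale $h\ge h_0$, initially one, and a model $\dot{\hat x}=A\hat x+Bu$, $\hat y=C\hat x$, started at $x^r(0)$. Only $\hat x_u$ is ever corrected, and only at frame boundaries. At the start of a frame, write
$$\varepsilon=x_u-\hat x_u,\qquad\bar h=\max(h,|\varepsilon|),\qquad V=\bar h^2/h\ge\bar h.$$
Fix a small $\gamma>0$ and let $X_t=e^{-\gamma t}(1+|x(0)|)$. Then $|x_s-\hat x_s|\le c(X_t+\mu)$. The estimates in Steps 1 and 2 assume $X_t\le\mu$.

*Step 1: one probing frame.* The controller applies $u^r$ plus an input that steers $\hat x-x^r$ to zero by the end of $I_0$. By Lemma 3, it also superposes the output pulses
$$\pi_l(t)=\zeta_l(t)\big[\theta_l-r_l(t)+2Rh(t-t_l)/\tau_l\big].$$
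Here $\zeta_l$ is a smooth cutoff with values in $[0,1]$, equal to one on $D_l$ and supported within $\tau_l^2$ of it. Thus $\hat y_l=r_l+\pi_l$ on $I_l$, and $\hat y_l$ sweeps $[\theta_l-Rh,\theta_l+Rh]$ during $D_l$. The controller computes
$$\hat z_l=\frac2{\Delta_l\tau_l}\Big[\int\varphi_l\,dY_l-\int\chi_lQ_l(\hat y_l)\,dt\Big].$$

Throughout the frame, $y-\hat y=C_ue^{A_ut}\varepsilon+O(\mu)$, which is $O(V)$. Suppose $V$ is below a small constant, so that only the threshold $\theta_l$ is involved during $D_l$. A constant error $y_l-\hat y_l=z_l$ on $D_l$ would contribute exactly $\mathrm{sat}(z_l/(Rh))$ to $\hat z_l$. By monotonicity and continuity, the actual contribution has this form for some $z_l$ in the range of $y_l-\hat y_l$ on $D_l$.

On $I_l\setminus D_l$, the two quantizer outputs differ by at most $\Delta_l$, and only on the pulse edges or where $d_l(t)\le cV$. Hence (3) and (5) give
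$$\hat z=\mathrm{sat}\big(z/(Rh)\big)+\beta+\nu,\qquad|\beta_l|\le c\big(\tau_l+V^{1/k_l}/\tau_l\big).\tag{7}$$
The term containing $V$ is absent if $k_l=0$. The $\nu_l$ are centered Gaussian variables, independent of the past, with standard deviations $2\sigma\|\varphi_l\|_2/(\Delta_l\tau_l)$.

Let $\varepsilon'$ be the error at the end of the frame, before correction. We have
$$|z-\mathcal O\varepsilon|\le c(|\varepsilon|\max_l\tau_l+\mu),\qquad|\varepsilon'-\Phi\varepsilon|\le c\mu.$$
Call the frame *regular* if (7) applies and
$$|\beta|\le\epsilon_1/2,\qquad b|z-\mathcal O\varepsilon|+|\varepsilon'-\Phi\varepsilon|\le\bar h/8.\tag{8}$$

*Step 2: the update.* If $|\hat z|\le1/2$, add $Rh\Lambda\hat z$ to $\hat x_u$ and set $h^+=\max(h/2,h_0)$. Otherwise leave $\hat x_u$ unchanged and set $h^+=8b^2h$.

Consider a regular frame with $|\nu|\le\epsilon_1/2$. In the first case no coordinate saturates, so (8) and $\Lambda\mathcal O=\Phi$ give $|\varepsilon^+|\le\bar h/4$. In the second case $Rh/4\le|z|\le2b\bar h$, so $V\ge16b^2h$. Also $|\varepsilon^+|\le2b\bar h$. Since $V^+=\max(h^+,|\varepsilon^+|^2/h^+)$, both cases yield
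$$V^+\le\max(V/2,h_0).\tag{9}$$
For arbitrary $\nu$, a regular frame has $|\varepsilon^+|\le Rb\bar h$, and hence $V^+\le2R^2b^2V$.

Put $\kappa=24(2k+1)$. Choose $\epsilon_0$ so that (6) implies $\Pr(|\nu|>\epsilon_1/2)\le\frac14(2R^2b^2)^{-\kappa}$. Under (6), whenever the state at the frame start guarantees regularity,
$$\mathbb E[(V^+)^\kappa\mid\text{past}]\le\tfrac12V^\kappa+h_0^\kappa.\tag{10}$$

*Step 3: a safeguard.* By (A2), the cascade of plant and filters is detectable. Run a fixed stable linear observer for it, ignoring the quantizers. Its estimate $\bar x_u$ satisfies
$$\bar x_u-x_u=g*\big(Q(y)-y\big)+O(X_t+\mu)+\sigma Z_t.\tag{11}$$
Here $g$ and its derivative decay exponentially, and $Z_t$ is centered Gaussian with bounded covariance. The first term is bounded by a constant $\rho_0$.

Initially and after each update, if $|\hat x_u-\bar x_u|>\rho_0+2$ or $h>1$, reset $\hat x_u=\bar x_u$ and $h=1$. After this check,
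$$h\le1,\qquad|\varepsilon|\le c(1+X_t+|Z_t|).$$
The checks occur a bounded time apart, and each jump of $\hat x_u$ is the difference of the errors before and after it. Consequently,
$$|y-r|\le c(1+X_{t'}+|Z_{t'}|+|Z_{t''}|),\tag{12}$$
where $t'\le t''$ are the last two check times. The same bound holds for $|x|$ with a constant depending on $\sigma$. Each frame's input is fixed at its start, so the controller is admissible.

Call a frame boundary *quiet* if $X_t\le\mu$ and $|Z_t|\le\sigma^{-1/2}$. For small $\sigma$, no reset occurs at a quiet boundary with $V\le1$.

*Step 4: the cycle.* Choose a small constant $\tau_0$, and then a small constant $V_B\le1$, so that for small $\sigma$ all frames with $\tau_l=\tau_0$, tests (T1) and $V\le V_B$ are regular. The controller repeats three phases.

**Phase A** lasts a fixed number of frames, with no intermediate updates or checks. After steering $\hat x$ to $x^r$, use Lemma 3 to give every $\hat y_i$ slope $\Omega$ on an interval of length $T_0$. This interval ends one frame before the phase does.

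Suppose the boundaries are quiet. Then $|\dot y_i-\Omega|\le c(T_0)$ on the interval. Write $Q_i(y)-y=\Theta_i'(y)$ with $\Theta_i$ bounded and periodic. For large $\Omega$, almost everywhere,
$$\Omega\,\Theta_i'(y_i)=\partial[\Theta_i(y_i)]-(\dot y_i-\Omega)\Theta_i'(y_i).$$
Integrating by parts in (11), the observer error at the end of the interval is at most
$$ce^{-\gamma T_0}+c(T_0)/\Omega+o(1).$$
Record $\bar x_u-\hat x_u$ there, and add $\Phi$ times this vector to $\hat x_u$ at the end of the phase. Choosing $T_0$ and then $\Omega$ large, independently of $\sigma$, gives $|\varepsilon|\le V_B$. Set $h=V_B$.

**Phase B** consists of $\lceil\log_2(1/h_0)\rceil$ probing frames with $\tau_l=\tau_0$ and tests (T1). Here $\nu$ has standard deviation $O(\sigma)$. If $|\nu|\le\epsilon_1/2$ throughout, (9) brings $V$ down to $h_0$.

**Phase C** consists of $n_C=\lceil\sigma^{-2a}\rceil$ probing frames with the lengths and tests in the statement. Put
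$$V_C=\sigma^{a/2-a/(8k+4)}.$$
Then $V_C\to0$, and $V_C^{1/k_l}=o(\tau_l)$ whenever $k_l\ge1$. So frames starting at a quiet boundary with $V\le V_C$ are regular.

Say that the cycle *fails* at the first boundary that is not quiet, or ends a Phase B frame with $|\nu|>\epsilon_1/2$, or ends a Phase C frame with $V^+>V_C$. Induction in (10) gives, throughout Phase C,
$$\mathbb E[(V^+)^\kappa;\ \text{no earlier failure}]\le2h_0^\kappa.\tag{13}$$
The third kind of failure therefore has probability at most $2n_C(h_0/V_C)^\kappa=O(\sigma^{4a})$. The Gaussian tail events have total probability smaller than any power of $\sigma$. Finally, $\Pr(X_t>\mu)\to0$ as $t\to\infty$. Thus all sufficiently late cycles fail with probability $O(\sigma^{4a})$.

*Step 5: the cost.* By (12), Phases A and B contribute $O(\sigma^{2a}\log(1/\sigma))$ to $J$. Frames following a failure contribute $O(\sigma^{2a})$, by (12), Cauchy–Schwarz and $\mathbb EX_t^2\to0$.

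Consider any remaining frame. The pulse edges and the corrections $\tilde\pi_l$ have $L^2$ norm $O(\tau_l^{k_l+1}+h)$. The sweep, the initial steering and $y-\hat y$ contribute $O(V)$. Therefore
$$\|y-r\|_2\le\sqrt\Pi+o(\sigma^{a/2})+cV$$
on that frame. By (13) and Hölder's inequality, the expectation of $V^2$ on the event of no failure is at most $2h_0^2=o(\sigma^a)$. Squaring and averaging proves the claim, uniformly in $w$. ∎

## IV. TRACKING PERFORMANCE LIMITATIONS OF NCSs

### A. Single-Output NCSs with a First-Order Bandwidth Model

**Theorem 1.** Let $m=1$, and let $G$ satisfy (A1) with exactly one unstable pole $p$, counting multiplicity. Let $f=\omega/(s+\omega)$, and let $r$ be constant, at distance $d>0$ from the nearest threshold. Put
$$\Gamma=\frac{d^2}{\Delta}\cdot\frac{p\sqrt{p+\omega}}{\omega}.$$
There are absolute constants $c_1,c_2>0$ such that, if $\mu=o(\sqrt\sigma)$,
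$$c_1\Gamma\le\liminf_{\sigma\to0}\frac{J^*}{\sigma}\le\limsup_{\sigma\to0}\frac{J^*}{\sigma}\le c_2\Gamma.$$

*Proof.* Normalize $C_u=1$.

*Upper bound.* Take $T_f=1/p$, $L=1$, $t_1=1/(2p)$, and the nearest threshold. Then $b=e$ and $k=0$, so $\epsilon_0$ is absolute. Let $\chi(t)=\chi_0((p+\omega)(t-t_1))$, where $\chi_0$ is a fixed smooth cutoff supported in $(-1/4,1/4)$ and equal to one near zero. This is a test of type (T1), with
$$\varphi=\chi-\dot\chi/\omega,\qquad\|\varphi\|_2\le c\sqrt{p+\omega}/\omega$$
for an absolute $c$. Apply Lemma 4 with $a=1$ and $K_1=\|\varphi\|_2/(\epsilon_0\Delta)$. It gives $J^*\le pd^2K_1\sigma+o(\sigma)$.

*First lower bound.* Fix an admissible controller and let $w=0$. Crossing $n\ge1$ thresholds requires $|y-r|\ge(2n-1)d$. Hence $|Q(y)-Q(r)|\le\Delta(y-r)^2/d^2$.

The function $g=S-f*Q(r)$ satisfies $\mathrm{TV}(g)\le2\omega\|Q(y)-Q(r)\|_1$. Lemmas 1 and 2, with $S^j=f*Q(r)+g^j$, give
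$$p\le c_0\Big(\frac1\ell+\frac{2\omega\sqrt\ell\,\Delta J}{d^2\sigma}\Big).$$
Taking $\ell=2c_0/p$ yields, with an absolute constant,
$$J\ge c\,\frac{d^2\sigma}{\Delta}\cdot\frac{p^{3/2}}{\omega}.\tag{14}$$

*Second lower bound.* Put $\xi=x_u(0)$ and $\eta=x_s(0)$. The output is $e^{pt}\xi$ plus a causal functional of $(\eta,Y)$. For integers $n$, let $\hat\xi_n=\mathbb E[\xi\mid\eta,Y^n]$. Put $\delta=de^{-p}/2$, and let $j_n^*$ be an integer nearest to $e^{pn}(\xi-\hat\xi_n)/\delta$.

For $t\le n$, we have $\mathbb E(y(t)-r)^2\ge e^{2pt}\mathbb E(\xi-\hat\xi_n)^2$. An integer nearest to $z$ has modulus at most $4z^2$. Thus, for $n\ge1$,
$$\mathbb E|j_n^*|\le\frac{4e^{2p}}{\delta^2}\int_{n-1}^n\mathbb E(y-r)^2dt.\tag{15}$$

Give $j\in\mathbb Z^T$ the weight $\prod_nP_\epsilon(j_n)$. On $[n,n+1)$, define $y^j$ by substituting $\hat\xi_n+\delta e^{-pn}j_n$ for $\xi$ in the output formula. Put
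$$a^j=\Delta\,\mathbf 1\{\mathrm{dist}(y^j,\Delta\mathbb Z)\le d/4\}.$$
Since $|y-y^{j^*}|\le d/4$,
$$|Q(y)-Q(y^{j^*})|\le a^{j^*}\le4\Delta(y-r)^2/d^2.\tag{16}$$
Define $S^j$, with $S^j(0)=0$ and $\rho(0)=1$, by
$$\dot\rho=\omega a^j-(\omega+K)\rho,\qquad K=\rho^2/\sigma^2,$$
$$dS^j=\omega\big(Q(y^j)-S^j\big)dt+K(dY-S^jdt).$$
The function $\rho$ is positive and bounded. Since $j_n^*$ is determined at time $n$, the error $\tilde S=S-S^{j^*}$ is adapted, and
$$d\tilde S=\big[-(\omega+K)\tilde S+\omega(Q(y)-Q(y^{j^*}))\big]dt-\sigma K\,dW.$$
By Itô's formula, the drift of $\tilde S^2/\rho+\rho$ is at most
$$-\frac{\omega+K}{\rho}\tilde S^2+\omega a^{j^*}\Big(1+\frac{2|\tilde S|}{\rho}-\frac{\tilde S^2}{\rho^2}\Big)\le-\frac{2\sqrt\omega}{\sigma}\tilde S^2+2\omega a^{j^*}.$$
Localizing and integrating gives
$$\sigma^{-2}\mathbb E\|\tilde S\|_2^2\le\frac{\sqrt\omega}{\sigma}\,\mathbb E\|a^{j^*}\|_1+\frac1{2\sigma\sqrt\omega}.$$
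Lemma 2, (15) and (16) now imply
$$p\le2\log\frac{1+\epsilon}{1-\epsilon}+cJ\log\frac1\epsilon+\frac{4\sqrt\omega\,\Delta J}{d^2\sigma}.$$
Fix $\epsilon$ so that the first term is at most $p/2$. For small $\sigma$, the second term is at most the third. Hence
$$J\ge\frac{d^2\sigma}{16\Delta}\cdot\frac p{\sqrt\omega}.$$
Use this bound when $p\le\omega$, and (14) otherwise. ∎

**Remark 2.** A visit of duration $\tau$ to a threshold costs $d^2\tau$. Without a filter, it delivers signal energy of order $\tau$, so $\tau$ of order $\sigma^2$ suffices. A strictly proper filter passes energy of order $\tau^2$, so $\tau$ must be of order $\sigma$. The lower bounds show that no other use of feedback avoids this loss.

### B. MIMO NCSs with General Bandwidth Models

Define
$$\alpha_i=\begin{cases}2k_i+1,&f_i(\infty)=0,\\4k_i+2,&f_i(\infty)\ne0,\end{cases}\qquad\alpha=\min_v\ \max\{\alpha_i:C_{u,i}v\ne0\},$$
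where $v$ ranges over the complex eigenvectors of $A_u$.

**Theorem 2.** Under (A1)–(A3), there are $c_1,c_2>0$ such that, if $\mu=o(\sigma^{\alpha/2})$,
$$c_1\le\liminf_{\sigma\to0}\frac{J^*}{\sigma^\alpha}\le\limsup_{\sigma\to0}\frac{J^*}{\sigma^\alpha}\le c_2.$$
The constants depend only on $A_u$, $C_u$, $r$, the filters and the quantizer steps.

*Proof. Lower bound.* Let $w=0$ and $\sigma\le1$. Consider an admissible controller with $J\le\bar J$, where $0<\bar J\le1$. Put $\delta_i=Q_i(y_i)-Q_i(r_i)$.

This multiple of $\Delta_i$ vanishes if $|y_i-r_i|<d_i$. Its modulus is at most $\Delta_i$ if $|y_i-r_i|\le\Delta_i$, and at most $2|y_i-r_i|$ otherwise. Hence, for every $\vartheta>0$,
$$\Delta_i|\delta_i|\le\delta_i^2\le\Delta_i^2\mathbf 1\{d_i\le\vartheta\}+\big(4+\Delta_i^2/\vartheta^2\big)(y_i-r_i)^2.$$
Take $\vartheta=\bar J^{k_i/(2k_i+1)}$ if $k_i\ge1$, and a small constant otherwise. By (3), the upper time averages of $\mathbb E|\delta_i|$ and $\mathbb E\delta_i^2$ are at most $c\bar J^{1/(2k_i+1)}$.

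Choose $v$ attaining the minimum that defines $\alpha$, and apply Lemma 2 to $\mathcal N=\mathrm{span}(\mathrm{Re}\,v,\mathrm{Im}\,v)$. Build the comparison signals channel by channel, using product weights.

- If $\alpha_i>\alpha$, the channel does not observe $\mathcal N$. Its drift is already a functional of $(\eta,Y)$, so take $S_i^j=S_i$.
- If $\alpha_i\le\alpha$ and $f_i(\infty)\ne0$, take $S_i^j=f_i*Q_i(r_i)$. The squared error is at most $\|f_i\|_\infty^2\|\delta_i\|_2^2$.
- If $\alpha_i\le\alpha$ and $f_i(\infty)=0$, add the functions of Lemma 1 to $f_i*Q_i(r_i)$. Since $sf_i(s)$ is stable and proper, $\mathrm{TV}(f_i*\delta_i)\le c\|\delta_i\|_1$.

With $\ell=2mc_0/H$, inequality (4) becomes
$$\frac H2\le c\sum_{\substack{\alpha_i\le\alpha\\f_i(\infty)\ne0}}\frac{\bar J^{1/(2k_i+1)}}{\sigma^2}+c\sum_{\substack{\alpha_i\le\alpha\\f_i(\infty)=0}}\frac{\bar J^{1/(2k_i+1)}}{\sigma}.$$
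Some summand is bounded below by a constant. For that channel, $\bar J\ge c\sigma^{\alpha_i}\ge c\sigma^\alpha$.

*Upper bound.* Let $\mathcal S=\{i:\alpha_i\ge\alpha\}$. For each $i\in\mathcal S$, select a time and threshold realizing the contact order $k_i$. Any choice will do if $k_i=0$. Probe at this time in $\dim x_u$ consecutive periods, using separate periods for different channels.

By (A3), $A_u$ is a polynomial in $e^{A_uP}$. By Cayley–Hamilton, the rows of $\mathcal O$ belonging to channel $i$ therefore have as their kernel the unobservable subspace of $(C_{u,i},A_u)$. Every eigenvector is observed by some channel in $\mathcal S$, so these kernels intersect trivially. We have a probing pattern.

Apply Lemma 4 with $a=\alpha$. For a strictly proper filter, $\alpha/(2k_l+1)\le1$, so (T1) satisfies (6) with $K_l$ large. For any other filter, $\alpha/(2k_l+1)\le2$, so (T2) does. Neither $\Pi/T_f$ nor the lower constant involves $B$, $A_s$ or $C_s$. ∎

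**Corollary 1.** Assume (A1)–(A3), let $\mu=0$, and let $\sigma\to0$.

(a) If the quantizers are removed, then $J^*=\Theta(\sigma^2)$.

(b) With the quantizers and a constant reference, $J^*=\Theta(\sigma^2)$ if every $f_i=1$, and $J^*=\Theta(\sigma)$ if every $f_i$ is strictly proper.

(c) If every unstable eigenvector is observed by a channel whose reference meets a threshold, then $J^*=O(\sigma^3)$. The quantized loop then beats every unquantized loop with the same filters and noise by an unbounded factor.

*Proof.* For (a), Lemma 2 with the single comparison signal $(f_i*r_i)_i$ gives $J\ge\sigma^2\mathrm{Tr}(A_u)/\max_i\|f_i\|_\infty^2$. A fixed observer-based linear controller about $(x^r,u^r)$ gives $O(\sigma^2)$. Parts (b) and (c) follow from Theorem 2. ∎

**Remark 3.** Pole directions enter the exponent only through their supports. The upper constant involves the filters only through the test functions, which depend continuously on the filter coefficients when the degrees are fixed. It therefore stays bounded as a filter zero approaches an unstable pole. Near such a cancellation, or a plant pole–zero cancellation, a smaller $\sigma$ may be needed before the asymptotic bounds apply.

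## V. ILLUSTRATIVE EXAMPLES

Take the plant used in [1],
$$G(s)=\frac{s-z}{(s+1)(s-p)},\qquad p,z>0,\quad z\ne p.$$
With unit encoder gain and a first-order filter, the network term in [1, Theorem 1] tends to
$$\frac{p\Delta^2}{6}\Big(\frac{p+z}{p-z}\Big)^2$$
as the channel noise vanishes. For the actual quantizer and $\mu=0$, Theorem 2 gives the following orders.

| Reference | Contact order | $f=\omega/(s+\omega)$ | $f=1$ |
|---|---|---|---|
| $\Delta/2$ | 0 | $\sigma$ | $\sigma^2$ |
| $\Delta/2+\Delta\sin t$ | 1 | $\sigma^3$ | $\sigma^6$ |
| $\Delta(1+\sin t)/2$ | 2 | $\sigma^5$ | $\sigma^{10}$ |

For the constant reference and first-order filter, Theorem 1 places $J^*$, for small $\sigma$, within absolute factors of $\Delta\sigma p\sqrt{p+\omega}/\omega$, whatever the value of $z$.

For a MIMO example, let $A=\mathrm{diag}(1,-1)$, $B=I$, $y_1=x_1$ and $y_2=\epsilon x_1+x_2$. Use first-order filters, a common step $\Delta$, and the first two references of the table as $r_1$ and $r_2$. Then $\alpha=1$ for $\epsilon=0$, and $\alpha=3$ for every $\epsilon\ne0$. Any nonzero coupling lets the second channel carry the information needed for stabilization.

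## VI. CONCLUSIONS

Under (A1)–(A3), with non-overloading quantizers and unrestricted control effort, the error floor predicted by the additive quantization model can be lowered to order $\sigma^\alpha$ and no further. The exponent is set by the contacts between references and thresholds, the supports of the pole directions, and whether each filter is strictly proper.

We have not shown that $J^*/\sigma^\alpha$ converges. The construction also uses increasingly fast inputs as $\sigma\to0$. Exact leading constants, penalties on control effort, finite quantizer range and random stationary references remain open.

## REFERENCES

[1] C.-Y. Chen, W. Gui, L. Wu, Z. Liu, and H. Yan, "Tracking performance limitations of MIMO networked control systems with multiple communication constraints," arXiv preprint, April 2019.

[2] J. Chen, L. Qiu, and O. Toker, "Limitations on maximal tracking accuracy," *IEEE Trans. Autom. Control*, vol. 45, 2000.

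[3] J. H. Braslavsky, R. H. Middleton, and J. S. Freudenberg, "Feedback stabilization over signal-to-noise ratio constrained channels," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[4] A. J. Rojas, J. H. Braslavsky, and R. H. Middleton, "Fundamental limitations in control over a communication channel," *Automatica*, vol. 44, 2008.

[5] D. F. Delchamps, "Stabilizing a linear system with quantized state feedback," *IEEE Trans. Autom. Control*, vol. 35, 1990.

[6] H. C. Papadopoulos, G. W. Wornell, and A. V. Oppenheim, "Sequential signal encoding from noisy measurements using quantizers with dynamic bias control," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[7] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.

[8] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," arXiv:cs/0601007, 2006.

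[9] E. I. Silva, M. S. Derpich, J. Østergaard, and M. A. Encina, "A characterization of the minimal average data rate that guarantees a given closed-loop performance level," arXiv:1407.0118, 2014.

[10] E. U. Atay, V. Chandrasekaran, and V. Kostina, "Rate-cost tradeoffs in nonlinear control," arXiv:2604.20369, 2026.

[11] M. Li, F. Liu, Y. Xiong, J. Xu, and T. Liu, "Sensing-limited control of noiseless linear systems under nonlinear observations," arXiv:2601.12782, 2026.

[12] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, 1991.

[13] D. L. Donoho and I. M. Johnstone, "Minimax estimation via wavelet shrinkage," *Ann. Statist.*, vol. 26, 1998.

[14] R. W. Brockett and D. Liberzon, "Quantized feedback stabilization of linear systems," *IEEE Trans. Autom. Control*, vol. 45, 2000.

[15] G. Zames and N. A. Shneydor, "Dither in nonlinear systems," *IEEE Trans. Autom. Control*, vol. 21, 1976.

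[16] R. S. Liptser and A. N. Shiryaev, *Statistics of Random Processes I: General Theory*, 2nd ed. Springer, 2001.
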